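# Weakly Learning Balls of Strings: The Case of Few Prototypes and Short Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera, Janodet and Tantini proved that, unless $\mathcal{RP}=\mathcal{NP}$, the good balls of strings for the edit distance are not polynomially PAC-learnable when the hypothesis must itself be a good ball. We show that, under the same assumption, the learner still fails when it is given far more freedom and is asked only to beat a random guess. Over two letters, balls of size $N$ cannot be learned with any inverse polynomial advantage by an arbitrary function of the edit distances to $N^{1-\epsilon}$ strings of the learner's choice, nor by a program of $N^{2-\epsilon}$ bits. This holds over every larger fixed alphabet if the chosen strings have total length at most $N^{2-\epsilon}$, and without that restriction if a larger advantage is required. The exponent 1 is a threshold: on examples of length $m$, the distances to $O(m)$ strings let one express any classifier.

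## 1 Introduction

A negative result in PAC learning [1] says as much about the hypotheses as about the targets. When the learner must answer within the target class, hardness often follows from an $\mathcal{NP}$-hard consistency problem [2]. Such a result leaves two ways out. One may use richer hypotheses, or one may settle for a modest accuracy.

In this paper we examine both for the good balls of strings, that is, the edit-distance balls whose radius does not exceed the length of their centre. De la Higuera, Janodet and Tantini [3, Theorem 1] showed that these are not polynomially PAC-learnable unless $\mathcal{RP}=\mathcal{NP}$. Their argument concerns a learner that returns one good ball and makes no mistake on a given sample. It does not cover a union of two balls, or one ball that errs on 1% of the examples. Yet a common way to classify strings is to select several *prototypes* and to combine the distances to them, by a nearest neighbour rule or a linear separator [4].

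Results for richer hypotheses exist for other classes. Angluin, Aspnes, Eisenstat and Kontorovich [5] studied shuffle ideals, which are close relatives of the balls. They derived the hardness of proper learning from $\mathcal{RP}\ne\mathcal{NP}$, and that of unrestricted learning from cryptographic assumptions. Khot and Saket [6] proved that intersections of two halfspaces are hard to learn weakly by any function of a constant number of halfspaces. Hirahara [7] proved the $\mathcal{NP}$-hardness of learning programs by slightly longer programs. Hirahara and Nanashima [8] obtained, for agnostic learning of programs, a gap almost linear in the advice needed to sample the examples. In these last two works the target is a general program, whereas ours must be a single ball, with no noise.

Concerning the balls, we assume only $\mathcal{RP}\ne\mathcal{NP}$, and we fix the alphabet. Our main result (Theorem 1) is that good balls of size $N$ cannot be learned with error $\frac12-N^{-\beta}$, for any constant $\beta>0$, by a classifier with $N^{1-\epsilon}$ prototypes or by a program of $N^{2-\epsilon}$ bits. The rule that combines the distances is arbitrary. Over two letters, so are the prototypes. Over three letters or more, their total length must be at most $N^{2-\epsilon}$. Theorem 2 removes this restriction for examples of length $m$, with $m^\alpha$ prototypes and error $\frac12-m^{-\beta}$, whenever $\alpha+\beta<1$. Its case of one prototype already contains the theorem of [3]. In the other direction, an identity of Ruth and Lladser [9] shows that $O(m)$ prototypes are no restriction at all.

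Several ingredients are borrowed. We start from Song's theorem on the inapproximability of syndrome decoding [10, 11]. Random combinations of linear equations were used against juntas by Bhattacharyya, Gadekar, Ghoshal and Saket [12]. The idea of hiding the shares of a secret label behind long random keys is Hirahara's [7], and our analysis of the keys adapts the hypercontractive method of Gavinsky, Kempe, Kerenidis, Raz and de Wolf [13]. Computations have also been encoded in subsequences and alignments before [5, 14]. The new ingredient is an encoding economical enough to preserve a nearly linear gap: one binary ball stores $k$ keys of $n$ bits and decodes the label, with a centre of length $O(k^2n\log n)$.

Section 2 fixes the notation. Section 3 builds the balls, and Section 4 measures what prototypes can express. The two theorems are proved in Section 5 and discussed in Section 6.

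## 2 Definitions

We fix $\Sigma=\{0,1,\dots,q-1\}$ with $q\ge2$. Hidden constants may depend on $q$. Logarithms are binary, $[n]=\{1,\dots,n\}$, and $u\preceq v$ means that $u$ is a subsequence of $v$.

The edit distance $d$ counts insertions, deletions and substitutions. The ball $B_r(o)=\{x\in\Sigma^\star:d(o,x)\le r\}$ is *good* if $r\le|o|$, and $\mathcal{GB}(\Sigma)$ is the class of good balls. The size of $B_r(o)$ is $|o|$ plus the number of bits of $r$, so a good ball with a nonempty centre has size at most $2|o|$. An edit operation changes the length by at most one, and only deletions decrease it. Hence, for $m\le|o|$ and $x\in\Sigma^m$,

$$x\in B_{|o|-m}(o)\iff x\preceq o. \tag{1}$$

The ball in (1) is always good.

We consider two kinds of hypotheses. A *classifier with $t$ prototypes* is a function

$$h(x)=g\big(d(p_1,x),\dots,d(p_t,x)\big),$$

where $p_1,\dots,p_t\in\Sigma^\star$ and $g$ is a Boolean circuit of any size. Any ball, good or not, is a classifier with one prototype. A *program* is a bit string $\omega$, which denotes the function $x\mapsto E(\omega,x)\in\{0,1\}$. Here $E$ is any deterministic polynomial-time evaluator, fixed together with the learner.

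The *advantage* of $h$ on a distribution of labelled examples $(x,\ell)$ is $\frac12-\Pr[h(x)\ne\ell]$.

**Definition 1 (Weak learnability).** *$\mathcal{GB}(\Sigma)$ is* polynomially learnable with advantage $\gamma$ *by a family of hypotheses if some randomized algorithm has the following property for all large enough $N$ and $m$. For every good ball of size at most $N$ and every distribution over $\Sigma^m$, given $N$, $m$ and independent examples labelled by the ball, it runs in time polynomial in $N$ and $m$ and returns, with probability at least $3/4$, a member of the family with advantage at least $\gamma$.*

Both $\gamma$ and the family may depend on $N$ and $m$. A polynomial PAC-learner in the sense of [3] meets this definition with $\gamma=1/4$ and one prototype.

## 3 Counting with good balls

We first show that the subsequence relation over two letters can run a counter.

Let $\Gamma$ be a finite set of at least two *tokens*, and let $K\ge2$ and $L\ge1$. A *counter process* has $L$ rounds. Round $j$ is described by a token $c_j\in\Gamma$ and a table $\tau_j:\{0,\dots,K-1\}\to\Gamma$. The counter starts at $\kappa_0=0$ and evolves by

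$$\kappa_j=\begin{cases}\kappa_{j-1}+1&\text{if }\tau_j(\kappa_{j-1})=c_j,\\ \kappa_{j-1}&\text{otherwise.}\end{cases}$$

The process is *safe* if the counter never exceeds $K-1$.

**Lemma 1.** *One can compute in polynomial time a binary string $O$ from $(c_j)_j$ alone, and a binary string $X$ from $(\tau_j)_j$ alone, such that for every safe process*

$$X\preceq O\iff\kappa_L=K-1.$$

*The lengths depend only on $|\Gamma|,K,L$. They satisfy $|X|=\Theta(KL\log|\Gamma|)$ and $|X|\le|O|\le\frac52|X|$.*

*Proof.* Add a new token $\bot\notin\Gamma$. Give all the tokens distinct binary codes $\langle a\rangle$ that end with 1 and have length $w=\lceil\log(|\Gamma|+1)\rceil+1$. Define

$$P(a)=\langle a\rangle\,0^{w+1}1,\qquad V=(01)^w\,0^{w+1}1,\qquad Q(c)=P(c)\,V.$$

We call $P(a)$ a *probe* and $Q(c)$ a *cell*. Say that $y$ *fills* $Z$ if $y$ is a subsequence of $Z$ but of no proper prefix of $Z$. In that case $yy'\preceq ZZ'$ if and only if $y'\preceq Z'$. Clearly $P(c)$ fills $P(c)$. We need two more facts.

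(a) *Every probe $P(a)$ fills $V$.* We have $\langle a\rangle\preceq(01)^w$, so $P(a)\preceq V$. On the other hand, $0^{w+1}1\not\preceq(01)^w0^{w+1}$, since only $w$ zeros precede the last 1 of the right-hand string.

(b) *If $a\ne c$, then $P(a)$ fills $Q(c)$.* By (a), $P(a)\preceq Q(c)$. The codes $\langle a\rangle$ and $\langle c\rangle$ are distinct and equally long, and $\langle a\rangle$ ends with 1. So $\langle a\rangle\not\preceq\langle c\rangle0^{w+1}$. In any embedding of $P(a)$ in $Q(c)$, the last letter of $\langle a\rangle$ is therefore matched at or after the last letter of $P(c)$. The remaining factor $0^{w+1}1$ lies within $V$, and it needs the last letter of $V$, as in (a).

Thus, when a sequence of probes is matched against a sequence of cells, the cell $Q(c)$ absorbs exactly one probe if the next probe differs from $P(c)$, and exactly two if the next probe is $P(c)$. Fix any $a_0\in\Gamma$ and put

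$$O=\prod_{j=1}^{L}Q(c_j)\,Q(\bot)^{K-1},\qquad X=\Big(\prod_{j=1}^{L}P(\tau_j(0))\cdots P(\tau_j(K-1))\Big)P(a_0)^{K-1}.$$

We claim that the first $jK$ cells absorb exactly $jK+\kappa_j$ probes. Assume this for $j-1$. As $\kappa_{j-1}\le K-1$, the cell $Q(c_j)$ meets the probe $P(\tau_j(\kappa_{j-1}))$, so it absorbs $1+\kappa_j-\kappa_{j-1}$ probes. Each of the next $K-1$ cells absorbs one, because $P(\bot)$ is not among the probes of $X$. The probes do not run out, since $X$ has $LK+K-1$ of them and the process is safe. This proves the claim.

After the last cell, $K-1-\kappa_L$ probes remain, and $X\preceq O$ exactly when none does. Finally, $|O|=LK(5w+4)$ and $|X|=(LK+K-1)(2w+2)$, which gives the bounds. □

The counter never decreases, but it can still compute a parity. We count the ones, round the count up to an even number, and then count the zeros.

**Lemma 2.** *Let $1\le k\le n$ and $n\ge2$. There are an integer $\mu=\Theta(k^2n\log n)$ with $\mu\ge n$, and binary strings computable in polynomial time,*

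- *$x(\pi,u)$ of length $\mu$, for each permutation $\pi$ of $[n]$ and each $u\in\mathbb F_2^n$,*
- *$o(T,F)$ of a common length between $\mu$ and $\frac52\mu$, for each $T\subseteq[n]$ with $|T|=k$ and each $F\in\mathbb F_2^{n\times n}$,*

*such that*

$$x(\pi,u)\preceq o(T,F)\iff\sum_{i\in T}\big(u_i+F_{i,\pi(i)}\big)=1\ \text{ in }\mathbb F_2 .$$

*Proof.* Take $\Gamma=([n]\times\mathbb F_2)\cup\{\star,\diamond\}$, $K=k+2$ and $L=2kn+1$. Write $T=\{i_1,\dots,i_k\}$, and let $\sigma$ be the number of $i\in T$ with $u_i+F_{i,\pi(i)}=1$. The process has three phases.

1. There is one round for each $(j,z)\in[k]\times[n]$, in lexicographic order. Its table is constant, equal to $(i,u_i)$ where $i=\pi^{-1}(z)$. Its token is $(i_j,F_{i_j,z}+1)$. The counter increases exactly when $z=\pi(i_j)$ and $u_{i_j}+F_{i_j,z}=1$. So it ends this phase at $\sigma$.
2. There is one round, with token $\star$. Its table maps odd values to $\star$ and even values to $\diamond$. The counter becomes $\sigma+(\sigma\bmod2)$.
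3. Phase 1 is repeated with the tokens $(i_j,F_{i_j,z})$. This adds $k-\sigma$.

The final value is $k+(\sigma\bmod2)$. So the process is safe, and it ends at $K-1$ exactly when $\sigma$ is odd. The tables depend only on $(\pi,u)$, and the tokens only on $(T,F)$. Lemma 1 concludes. □

## 4 The power of the prototypes

A prototype may be much longer than the examples, but only a bounded part of the information it holds is visible on them. For $p\in\Sigma^\star$, define the *reduced distance* $\delta_p:\Sigma^m\to\mathbb Z$ by $\delta_p(x)=d(p,x)-|p|$.

**Lemma 3.** *Let $m\ge2$. Every $\delta_p$ takes its values in $\{-m,\dots,m\}$. As $p$ ranges over $\Sigma^\star$, there are at most $2^{O(m^{q-1}\log m)}$ distinct functions $\delta_p$.*

*Proof.* An alignment of $p$ with $x$ pairs a subsequence $p'\preceq p$ with a subsequence $x'\preceq x$ of the same length, and deletes or inserts all the other letters. Writing $H$ for the Hamming distance, we get

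$$\delta_p(x)=\min\{\,m-2|p'|+H(p',x')\ :\ p'\preceq p,\ x'\preceq x,\ |p'|=|x'|\,\}.$$

This gives the range. It also shows that $\delta_p$ is determined by the set of subsequences of $p$ of length at most $m$.

The number of such sets is the index of Simon's congruence, which Karandikar, Kufleitner and Schnoebelen [15] showed to be $2^{\Theta(m^{q-1}\log m)}$. We recall why the upper bound holds. Let $S_j$ be the number of sets over $j$ letters, so that $S_1=m+1$. For $j\ge2$, cut $p$ from left to right into shortest factors containing all $j$ letters. If there are $m$ such factors, every string of length at most $m$ is a subsequence of $p$. Otherwise $p=p_1a_1\cdots p_ia_ip_{i+1}$ with $i<m$, where each of $p_1,\dots,p_i$ avoids the letter that follows it and $p_{i+1}$ avoids some letter. The set of a product is determined by those of its factors. Hence

$$S_j\le1+\sum_{i=0}^{m-1}(jS_{j-1})^{i+1}\le(jS_{j-1})^{m+1},$$

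and the bound follows by induction. □

Linearly many prototypes, however, reveal the whole example. The construction is that of Ruth and Lladser [9, Lemma 4.2].

**Proposition 1.** *Any Boolean circuit with inputs in $\Sigma^m$ can be turned in polynomial time into an equivalent classifier with at most $q(m+1)$ prototypes, each of length $m$.*

*Proof.* If two strings have the same length and one of them has at most two runs, then their edit distance equals their Hamming distance [9, Corollary 3.2]. For each letter $a$, let $a'=a+1\bmod q$ and take the prototypes $p_{a,j}=a^ja'^{\,m-j}$ for $0\le j\le m$. Then $d(p_{a,j},x)-d(p_{a,j-1},x)=-1$ exactly when the $j$th letter of $x$ is $a$. So $g$ can recover $x$ and apply the circuit. □

## 5 Weak PAC-learnability

We can now state the two results.

**Theorem 1.** *Let $|\Sigma|\ge2$, $0<\epsilon<1$ and $\beta>0$ be fixed. Unless $\mathcal{RP}=\mathcal{NP}$, $\mathcal{GB}(\Sigma)$ is not polynomially learnable with advantage $N^{-\beta}$ by*

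1. *programs of at most $N^{2-\epsilon}$ bits, nor by*
2. *classifiers with at most $N^{1-\epsilon}$ prototypes, these being of arbitrary lengths if $|\Sigma|=2$, and of total length at most $N^{2-\epsilon}$ if $|\Sigma|\ge3$.*

*This holds even if the centre and the examples are binary and $2m\le N\le5m$.*

**Theorem 2.** *Let $|\Sigma|\ge2$ and $\alpha,\beta>0$ be fixed, with $\alpha+\beta<1$. Unless $\mathcal{RP}=\mathcal{NP}$, $\mathcal{GB}(\Sigma)$ is not polynomially learnable with advantage $m^{-\beta}$ by classifiers with at most $m^\alpha$ prototypes of arbitrary lengths.*

Hypotheses that obey the relevant bounds will be called *admissible*. By relaxing the bounds slightly, we may assume that all the exponents are rational.

### 5.1 From linear systems to examples

The *weight* of a vector is its number of nonzero entries. We identify a vector of $\mathbb F_2^n$ with its support.

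**Theorem 3 (Song [10]; see [11, Theorems 1.1 and 1.2]).** *For every fixed $0<\eta<1$, the following promise problem is $\mathcal{NP}$-hard under deterministic polynomial-time reductions. Given a system $As=b$ over $\mathbb F_2$ with $n$ unknowns and an integer $k$, decide whether some solution has weight at most $k$ or every solution has weight more than $n^{1-\eta}k$.*

References [10, 11] are preprints. The minimum distance theorem of Hair and Sahai [16, Theorem 1.6], proved by another method, would serve equally well: add the equation $s_i=1$ to their homogeneous system, for each $i$ in turn.

We use Theorem 3 in the following form. For each fixed $0<\eta<1$, with $n$ as large as we wish, $1\le k\le n^\eta$ and $D=n^{1-\eta}$, it is $\mathcal{NP}$-hard to distinguish between:

- YES: some solution has weight exactly $k$;
- NO: every solution has weight more than $D$.

To see this, apply Theorem 3 with $\eta/2$, and let $n_0$ be the number of unknowns. Instances with $k=0$ or with bounded $n_0$ are easy. So are those with $k\ge n_0^{\eta/2}$, since a negative instance then has no solution at all. In the remaining instances, append $k$ zero columns to $A$. A solution of weight at most $k$ can now be completed to weight $k$. In the negative case, all weights still exceed $n_0^{1-\eta/2}$, which is at least $(n_0+k)^{1-\eta}$ for large $n_0$.

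Fix such an instance and a *key matrix* $F\in\mathbb F_2^{n\times n}$. The distribution $\mathcal P_F$ produces a labelled example as follows. Draw a uniform binary vector $y$ indexed by the rows of $A$, and an independent uniform permutation $\pi$ of $[n]$. Put

$$u_i=(A^\top y)_i+F_{i,\pi(i)}\quad(i\in[n]),\qquad \ell=b\cdot y,$$

and return $(x(\pi,u),\ell)$. No solution of the system is needed to do this.

**Lemma 4.** *If $T$ is a solution of weight $k$, then every example $(x,\ell)$ of $\mathcal P_F$ satisfies $\ell=1\iff x\preceq o(T,F)$.*

*Proof.* We have $\sum_{i\in T}(u_i+F_{i,\pi(i)})=T\cdot A^\top y=(AT)\cdot y=b\cdot y$. Apply Lemma 2. □

For $f:\{0,1\}^\mu\to[-1,1]$, let $C_f(F)=\mathbb E_{(x,\ell)\sim\mathcal P_F}[(-1)^\ell f(x)]$. The advantage of a hypothesis $h$ is $\frac12C_f(F)$ for $f=(-1)^h$.

We shall use Bonami's hypercontractive inequality [17, Chapter 9]. If $G=\sum_Ma_M\prod_{j\in M}\varphi_j$ is a multilinear polynomial in independent uniform signs, and $\rho\ge2$ is real, then

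$$\big(\mathbb E|G|^\rho\big)^{2/\rho}\le\sum_M(\rho-1)^{|M|}a_M^2. \tag{2}$$

**Lemma 5.** *Consider a NO instance with $n\ge100$, and fix $f:\{0,1\}^\mu\to[-1,1]$. For a uniform $F$,*

$$\Pr\big[\,|C_f(F)|\ge2^{-D}\,\big]\le2^{-Dn/50}.$$

*Proof.* For each $\pi$, take the Fourier expansion $f(x(\pi,u))=\sum_{s\in\mathbb F_2^n}\hat f_\pi(s)(-1)^{s\cdot u}$. By Parseval's identity, $\sum_s\hat f_\pi(s)^2\le1$.

Put $\varphi_{i,z}=(-1)^{F_{i,z}}$. The average over $y$ of $(-1)^{b\cdot y+s\cdot A^\top y}$ is 1 if $As=b$, and 0 otherwise. Therefore

$$C_f(F)=\mathbb E_\pi\sum_{s:\,As=b}\hat f_\pi(s)\prod_{i\in s}\varphi_{i,\pi(i)}=\sum_{s:\,As=b}\ \sum_\zeta a_{s,\zeta}\prod_{i\in s}\varphi_{i,\zeta(i)},$$

where $\zeta$ ranges over the injections from $s$ to $[n]$, and $a_{s,\zeta}=\mathbb E_\pi[\hat f_\pi(s)\mathbf 1_{\pi|_s=\zeta}]$. Distinct pairs $(s,\zeta)$ give distinct multilinear monomials, each of degree $|s|>D$.

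For $|s|=j$ we have $\Pr[\pi|_s=\zeta]=(n-j)!/n!\le(e/n)^j$, because $n!/(n-j)!\ge(n!)^{j/n}\ge(n/e)^j$. The Cauchy–Schwarz inequality gives

$$\sum_\zeta a_{s,\zeta}^2\le(e/n)^{|s|}\sum_\zeta\mathbb E_\pi\big[\hat f_\pi(s)^2\mathbf 1_{\pi|_s=\zeta}\big]=(e/n)^{|s|}\,\mathbb E_\pi\hat f_\pi(s)^2 .$$

Now apply (2) with $\rho=n/50$. As $e/50<1/16$,

$$\big(\mathbb E_F|C_f|^\rho\big)^{2/\rho}\le\sum_{s:\,As=b}16^{-|s|}\,\mathbb E_\pi\hat f_\pi(s)^2\le16^{-D}.$$

By Markov's inequality, $\Pr[|C_f|\ge2^{-D}]\le(4^{-D}/2^{-D})^\rho=2^{-Dn/50}$. □

The circuit $g$ of a classifier may be large enough to store the whole of $F$, so we cannot take a union bound over classifiers. We count instead what $g$ gets to see. A *view* is a map $\Phi$ on the examples that takes at most $2^{D/2}$ values. We say that $F$ *leaks through* $\Phi$ if $|C_{g\circ\Phi}(F)|>2^{-D/2}$ for some function $g$ with values in $[-1,1]$.

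**Lemma 6.** *On a NO instance with $n\ge100$, a uniform $F$ leaks through a fixed view with probability at most $2^{-Dn/100}$.*

*Proof.* Apply Lemma 5 to the indicator function of each fibre of $\Phi$. Except with probability $2^{D/2}\,2^{-Dn/50}\le2^{-Dn/100}$, all of them satisfy $|C_f(F)|<2^{-D}$. Every $g\circ\Phi$ is a combination of these indicators with coefficients in $[-1,1]$. So $|C_{g\circ\Phi}(F)|\le2^{D/2}\,2^{-D}$. □

The passage from a learner to a decision procedure is standard.

**Lemma 7.** *Suppose that, given an instance, one can in polynomial time compute $N,m\ge n$, draw random keys, and then sample independent labelled examples of length $m$. Suppose also that $N$, $m$ and $1/\gamma$ are polynomially bounded, and that:*

1. *on a YES instance, whatever the keys, the labels are those of a good ball of size at most $N$;*
2. *on a NO instance, with probability at least $9/10$ over the keys, every admissible hypothesis has advantage at most $\gamma/3$.*

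*If $\mathcal{GB}(\Sigma)$ is polynomially learnable with advantage $\gamma$ by admissible hypotheses, then $\mathcal{RP}=\mathcal{NP}$.*

*Proof.* Draw the keys and run the learner, stopping it at its polynomial time bound. Reject unless it returns an admissible hypothesis. With $O(\gamma^{-2})$ fresh examples, estimate the advantage of this hypothesis within $\gamma/4$, with confidence $0.99$. Accept if the estimate is at least $2\gamma/3$.

A YES instance is accepted with probability at least $0.74$, and a NO instance with probability at most $0.11$. Drawing permutations from fair coins changes these values by a negligible amount. Hence $\mathcal{NP}\subseteq\mathcal{BPP}$, which implies $\mathcal{RP}=\mathcal{NP}$ [18]. □

### 5.2 Learning from binary examples

*Proof of Theorem 1.* Take $\eta=\epsilon/10$. The key is a uniform matrix $F$, and the examples follow $\mathcal P_F$. Let $m=\mu$, and let $N$ be twice the common length of the strings $o(T,F)$. Then $2m\le N\le5m$. Condition 1 of Lemma 7 follows from Lemma 4 and (1).

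Since $k\le n^\eta$, we have $n\le N\le n^{1+3\eta}$ for large $n$. Thus

$$N^{1-\epsilon}\le n^{1-7\eta},\qquad N^{2-\epsilon}\le n^{2-4\eta},\qquad\text{whereas}\qquad D=n^{1-\eta},\qquad Dn=n^{2-\eta}. \tag{3}$$

Consider a NO instance. Every admissible hypothesis is a function of a view. A program is its own view, with two values. A classifier is a function of $(\delta_{p_1},\dots,\delta_{p_t})$. By Lemma 3 this map takes at most $(2m+1)^t$ values, which by (3) is at most $2^{D/2}$ for large $n$.

We now count these views.

- There are $2^{O(N^{2-\epsilon})}$ admissible programs.
- There are $2^{O(N^{2-\epsilon})}$ lists of at most $N^{1-\epsilon}$ prototypes of total length at most $N^{2-\epsilon}$.
- If $q=2$, lists of at most $N^{1-\epsilon}$ prototypes of arbitrary lengths give $2^{O(N^{1-\epsilon}m\log m)}=2^{O(N^{2-\epsilon}\log N)}$ views, by Lemma 3.

In each case the number is $2^{o(Dn)}$, by (3). By Lemma 6, with probability tending to 1, the key leaks through none of these views. Every admissible hypothesis then has advantage at most $2^{-D/2}$, which is less than $N^{-\beta}/3$ for large $n$. This is Condition 2, and Lemma 7 concludes. □

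### 5.3 Learning with long prototypes

When $q\ge3$, the bound of Lemma 3 is too large for the previous count. We compensate by using the extra letters to place many independent keys in one ball.

*Proof of Theorem 2.* Put $\epsilon=1-\alpha-\beta$ and $\eta=\epsilon/10$. An *address* is a tuple $\nu=(\nu_2,\dots,\nu_{q-1})\in[\mu]^{q-2}$. There are $J=\mu^{q-2}$ addresses, with $J=1$ if $q=2$.

For an address $\nu$ and a string $x\in\{0,1\}^\mu$, define

$$X_1=x,\qquad X_j=j^{\,\nu_j-1}\,X_{j-1}\,j^{\,\mu-\nu_j}\quad(2\le j\le q-1),$$

where $j$ is read as a letter. Let $X(\nu,x)=X_{q-1}$. Its length is $m=\mu+(q-2)(\mu-1)$.

A family $(o_\nu)$ of binary strings is assembled in the same order. At level 1, a family consists of one string, which is $O_1$. At level $j$, for a family indexed by $(\nu_2,\dots,\nu_j)$, put

$$O_j=O_{j-1}^{(1)}\;j\;O_{j-1}^{(2)}\;j\cdots j\;O_{j-1}^{(\mu)},$$

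where $O_{j-1}^{(i)}$ is built from the subfamily with $\nu_j=i$. Both $X_j$ and $O_j$ contain exactly $\mu-1$ occurrences of $j$, so any embedding matches these in order. Hence $X_j\preceq O_j$ if and only if $X_{j-1}\preceq O_{j-1}^{(\nu_j)}$. By induction,

$$X(\nu,x)\preceq O_{q-1}\iff x\preceq o_\nu. \tag{4}$$

The keys are independent uniform matrices $F^\nu$, one for each address. To produce an example, draw $\nu$ uniformly, draw $(x,\ell)$ from $\mathcal P_{F^\nu}$, and return $(X(\nu,x),\ell)$.

On a YES instance with solution $T$, take $o_\nu=o(T,F^\nu)$. The length of $O_{q-1}$ depends only on $n$ and $k$. It is at least $m$, and it is $O(\mu^{q-1})$. Let $N=2|O_{q-1}|$. Condition 1 of Lemma 7 follows from Lemma 4, (4) and (1).

Consider a NO instance, and let $\gamma=m^{-\beta}$. For large $n$ we have $n\le m\le n^{1+3\eta}$, so (3) holds with $m$ in place of $N$. As $\alpha<1-\epsilon$, every list of at most $m^\alpha$ prototypes defines a view $\Phi$ on $\Sigma^m$, as before. By Lemma 3 and $m\le q\mu$, the number of these views is at most

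$$2^{O(m^\alpha m^{q-1}\log m)}=2^{O(J\,m^{1+\alpha}\log m)}.$$

Fix one of them. Call $\nu$ *leaky* if $F^\nu$ leaks through the view $x\mapsto\Phi(X(\nu,x))$. These events are independent for different addresses. By Lemma 6 and a union bound over sets of addresses, the probability that at least $\gamma J/3$ addresses are leaky is at most

$$2^{J}\cdot2^{-\gamma JDn/300}.$$

Now $m^{1+\alpha}\log m/\gamma=m^{2-\epsilon}\log m=o(Dn)$, by (3). So with probability tending to 1, every one of the views has fewer than $\gamma J/3$ leaky addresses.

A leaky address contributes at most $\frac12$ to the conditional advantage of a classifier, and any other address at most $2^{-D/2}$. Every admissible classifier therefore has advantage at most $\gamma/6+2^{-D/2}$, which is at most $\gamma/3$ for large $n$. This is Condition 2, and Lemma 7 concludes. □

## 6 Conclusion

Table 1 compares our results with that of [3]. Neither a large number of prototypes nor a small required advantage makes the good balls polynomially learnable, within the bounds shown and unless $\mathcal{RP}=\mathcal{NP}$.

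**Table 1.** Settings in which $\mathcal{GB}(\Sigma)$ is not polynomially learnable unless $\mathcal{RP}=\mathcal{NP}$. The target has size at most $N$ and the examples have length $m$. A † marks the results of this paper.

| Hypotheses | Alphabet | Error allowed | Result |
|---|---|---|---|
| One good ball | $\ge2$ letters | inverse polynomial | [3, Theorem 1] |
| $N^{1-\epsilon}$ prototypes, any lengths | 2 letters | $\frac12-N^{-\beta}$, any $\beta>0$ | Theorem 1 (2)† |
| $N^{1-\epsilon}$ prototypes, total length $N^{2-\epsilon}$ | $\ge2$ letters | $\frac12-N^{-\beta}$, any $\beta>0$ | Theorem 1 (2)† |
| Programs of $N^{2-\epsilon}$ bits | $\ge2$ letters | $\frac12-N^{-\beta}$, any $\beta>0$ | Theorem 1 (1)† |
| $m^\alpha$ prototypes, any lengths | $\ge2$ letters | $\frac12-m^{-\beta}$, $\alpha+\beta<1$ | Theorem 2† |

The number of prototypes cannot be raised much further without changing the nature of the question. By Proposition 1, hardness against $q(m+1)$ prototypes would be hardness against all circuits. Applebaum, Barak and Xiao [19] describe the obstacles to deriving such a statement from $\mathcal{NP}$-hardness, and we do not claim it.

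For the distributions used in Theorem 1, both exponents are exact. The label is a linear function over $\mathbb F_2$ of the bits $u_i$ and the indicators of $\pi(i)=z$, all of which can be read from the example. So Gaussian elimination learns it with a program of $O(N^2)$ bits, and hence with $O(N)$ prototypes.

We leave one case open. Over three letters or more, with prototypes of unrestricted length, we do not know whether the condition $\alpha+\beta<1$ of Theorem 2 can be relaxed to $\alpha<1$, as it can over two letters.

## References

1. Valiant, L.G.: A theory of the learnable. Communications of the ACM **27**(11) (1984) 1134–1142
2. Pitt, L., Valiant, L.G.: Computational limitations on learning from examples. Journal of the ACM **35**(4) (1988) 965–984
3. de la Higuera, C., Janodet, J.C., Tantini, F.: Learning languages from bounded resources: the case of the DFA and the balls of strings. In: Proc. ICGI'08 (2008)
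4. Bellet, A., Habrard, A., Sebban, M.: Good edit similarity learning by loss minimization. Machine Learning **89** (2012) 5–35
5. Angluin, D., Aspnes, J., Eisenstat, S., Kontorovich, A.: On the learnability of shuffle ideals. Journal of Machine Learning Research **14** (2013) 1513–1531
6. Khot, S., Saket, R.: On the hardness of learning intersections of two halfspaces. Journal of Computer and System Sciences **77**(1) (2011) 129–141
7. Hirahara, S.: NP-hardness of learning programs and partial MCSP. In: Proc. FOCS'22 (2022). ECCC TR22-119
8. Hirahara, S., Nanashima, M.: A sharp characterization of Pessiland. ECCC TR26-052 (2026)
9. Ruth, P.E., Lladser, M.E.: Levenshtein graphs: resolvability, automorphisms & determining sets. arXiv:2107.06951 (2021)
10. Song: Preprint on the hardness of the closest codeword and closest vector problems, dated August 7, 2026. Quoted from [11]
11. Gao, S.: Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211 (2026)
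12. Bhattacharyya, A., Gadekar, A., Ghoshal, S., Saket, R.: On the hardness of learning sparse parities. arXiv:1511.08270 (2015)
13. Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R.: Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM Journal on Computing **38**(5) (2008) 1695–1708
14. Abboud, A., Hansen, T.D., Vassilevska Williams, V., Williams, R.: Simulating branching programs with edit distance and friends. In: Proc. STOC'16 (2016)
15. Karandikar, P., Kufleitner, M., Schnoebelen, P.: On the index of Simon's congruence for piecewise testability. Information Processing Letters **115**(4) (2015) 515–519
16. Hair, I.M., Sahai, A.: Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869 (2026)
17. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
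18. Ko, K.: Some observations on the probabilistic algorithms and NP-hard problems. Information Processing Letters **14**(1) (1982) 39–43
19. Applebaum, B., Barak, B., Xiao, D.: On basing lower-bounds for learning on worst-case assumptions. In: Proc. FOCS'08 (2008)
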